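# The Information Cost of Individually Fair Graph Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair graph estimators seek graphs whose edges do not depend on a sensitive attribute. Their individual fairness constraint asks each node to connect equally to every group. We prove that the constraint works against the goal: *an accurate estimate that satisfies it tightly must encode the attribute*, even when the true graph is independent of it. For Erdős–Rényi targets of any diverging degree and any number of groups, we determine the least mutual information between the group labels and the estimate, over all estimators. It is linear in the number of nodes as soon as the permitted bias is below the level produced by chance, and it approaches the full entropy of the labels as that bias vanishes. For two equal groups, the curve has a first-order phase transition. The same curve governs sparse biased graphs that are repaired by dropping or down-weighting within-group edges. We also give a least-squares method that reconstructs the labels, with a guarantee for every graph. Exact group fairness, in contrast, costs only a logarithmic amount of information.

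## 1 Introduction

Graphs inferred from data are passed on to other tasks, such as recommendation and node classification. If the edges depend on a sensitive attribute, those tasks can discriminate without being given the attribute. Fair graph estimation tries to remove the dependence at its source.

Navarro et al. (2025) pursue this goal for graph-stationary data. Their method, FairSpecTemp, bounds one of two bias metrics. The *group* metric compares average edge weights across pairs of groups. The *individual* metric compares, at each node, its average connection to the different groups. They regard the second as the stricter requirement and ask when either can be imposed without losing accuracy.

We ask whether imposing these constraints makes the graph independent of the groups. There is a simple reason for doubt. For two equal groups, write the labels as $y\in\{\pm1\}^N$. Individual fairness of a graph $S$ means $Sy\approx0$, so the labels lie near the kernel of the published matrix. An estimator could try to conceal them by randomizing or by planting decoy kernel vectors. We determine exactly how much any such device can conceal. We make three contributions.

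1. For a random target that is independent of the groups, we find the least information that an accurate, individually fair estimate must reveal (Theorem 1). For two equal groups, reducing the bias to a tenth of its chance level reveals about $0.81$ bits of each one-bit label. When the bias is small, the labels of $o(N)$ nodes determine most of the others.
2. We prove that the same curve is optimal for sparse biased targets, however the within-group edges are dropped or down-weighted (Theorem 2). The cost does not depend on how biased the target was.
3. We give an efficient reconstruction with a finite-size guarantee for every target (Theorem 3), and we show that exact group fairness is nearly free (Proposition 1).

### 1.1 Related Work

#### 1.1.1 Fair Graphs

Graph estimation from stationary signals originates with Segarra et al. (2017). The two bias metrics come from Navarro et al. (2024a, 2024b, 2025), whose guarantees concern bias and estimation error. Related neighborhood balance conditions appear in Rahman et al. (2019) and Kose et al. (2024), and Spinelli et al. (2022) debias graphs by dropping within-group edges. Bose and Hamilton (2019) take independence from the attribute as the goal for graph embeddings. Song and Palanisamy (2024) report experiments in which debiasing a graph weakens attribute inference.

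#### 1.1.2 Fairness and Disclosure

Conflicts between fairness and privacy are known for classifiers (Cummings et al., 2019; Chang and Shokri, 2021). Two works are closest to ours. Ferry et al. (2022) use the fact that a classifier is fair to improve a guess of the attributes, in the spirit of Dinur and Nissim (2003). Johansson (2024) shows that removing a concept by projection can write its labels into a data set, even one that was independent of them. He proves a leave-one-out property of one projection method and reconstructs labels experimentally.

The observation that debiasing can leak is therefore not ours. To our knowledge, a lower bound for all accurate graph estimators and a construction attaining it are new.

#### 1.1.3 Random Constraint Systems

Counting sign vectors near the kernel of a random matrix resembles the symmetric binary perceptron (Aubin et al., 2019; Abbe et al., 2021). Here the estimator alters the matrix after seeing the labels, and a plain first moment bound gives the wrong answer at small bias.

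We borrow three ideas. The first is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The second is the use of many replicas to control all pure states at once, from the TAP approach to spin glasses (Subag, 2018; Chen et al., 2023; see also Belius, 2022). The third is counting sparse colored graphs by star and edge entropies (Bowen, 2010; Bordenave and Caputo, 2015; Backhausz and Szegedy, 2018).

## 2 Preliminaries

### 2.1 Notation

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats, and $h$ for binary entropy. The identity matrix is $\mathbf I$. Limits are as $N\to\infty$, and $O_{\mathbb P}$, $o_{\mathbb P}$ denote bounds in probability. A graph is a symmetric nonnegative $N\times N$ matrix with zero diagonal.

### 2.2 Group and Individual Fairness

Node $i$ has a label $g_i\in[G]$, where $G\ge2$. Group $a$ has $N_a=\pi_aN>0$ nodes and indicator vector $z^{(a)}$. The group bias $R_{\rm G}(S)$ of Navarro et al. (2025) vanishes exactly when the average edge weight is the same for all pairs of groups, including a group paired with itself. Their individual bias is

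$$R_{\rm N}(S)=\frac1{GN}\sum_{a=1}^G\Big\|S\Big(\frac{z^{(a)}}{N_a}-\frac1{G-1}\sum_{b\ne a}\frac{z^{(b)}}{N_b}\Big)\Big\|_2^2 .$$

Let $y_a=\kappa\,(e_a-\mathbf 1/G)/\pi_a\in\mathbb R^G$, with $\kappa>0$ chosen so that $\sum_a\pi_a\|y_a\|^2=1$. Let $Y\in\mathbb R^{N\times G}$ have rows $y_{g_i}$. Then $\mathbf 1^\top Y=0$ and $\|Y\|_F^2=N$, and substitution gives

$$R_{\rm N}(S)=\frac{c_\pi}{N^3}\|SY\|_F^2,\qquad c_\pi=\frac1{G-1}\sum_a\frac1{\pi_a}.$$

## 3 Measuring the Cost of Fairness

### 3.1 Targets and Estimators

**Assumption 1.** The parameters $G$, $\pi$ and $\beta\ge1$ are fixed, and $N$ runs over integers for which every $\pi_aN$ is an integer.

- (A1) The labeling $g$ is uniform among those with group sizes $N_a$.
- (A2) Given $g$, the unweighted target $A$ has independent edges, with probability $p$ across groups and $\beta p$ within groups.
- (A3) We have $\beta p\le1/2$ and $d:=Np(1-p)\to\infty$.

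When $\beta=1$, the target is an Erdős–Rényi graph independent of $g$. Its neighborhoods are still unbalanced by chance: $\mathbb E\|AY\|_F^2=(1+o(1))Nd$. We call $\tau_0^2=c_\pi d/N^2$ the *chance level* of $R_{\rm N}$.

An *estimator* is any random graph $\hat S$ jointly distributed with $(g,A)$. It may use the labels, any number of graph signals, or the target itself, so FairSpecTemp is a special case. It is *accurate* if $\|\hat S-A\|_F^2=o_{\mathbb P}(Nd)$, which means that its relative error vanishes. It is *$\rho$-fair* if, almost surely,

$$R_{\rm N}(\hat S)\le\rho\,\tau_0^2,\qquad\text{equivalently}\qquad\|\hat SY\|_F^2\le\rho Nd. \tag{1}$$

Its *leakage* is $I(g;\hat S)$. This is zero exactly when the estimate is independent of the groups, and it is at most $NH(\pi)$.

### 3.2 The Leakage Function

For $\rho>0$ and a positive semidefinite $G\times G$ matrix $\Gamma$, put

$$\Psi(\rho,\Gamma)=\tfrac12\max_{t\ge0}\big[\log\det(\mathbf I+t\Gamma)-t\rho\big].$$

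The maximum is attained in $[0,G/\rho]$, so $\Psi$ is continuous. Let $\mathsf g\sim\pi$ be a single label. For a finite-valued variable $W$ jointly distributed with it, let $\Gamma_W=\mathbb E\,\mathrm{Cov}(y_{\mathsf g}\mid W)$. Define

$$L(\rho)=\min_W\big\{I(\mathsf g;W)+\Psi(\rho,\Gamma_W)\big\}, \tag{2}$$

$$D(\rho)=\max\big\{\operatorname{tr}\Gamma_W:\ \Psi(\rho,\Gamma_W)\le H(\mathsf g\mid W)\big\}. \tag{3}$$

Both extrema exist. Indeed, the possible pairs $(H(\mathsf g\mid W),\Gamma_W)$ form the slice at $\pi$ of the convex hull of $\{(q,H(q),\mathrm{Cov}_q\,y)\}$, where $q$ ranges over laws on $[G]$. This set is compact.

## 4 Limits of Fair Graph Estimation

### 4.1 Unbiased Targets

**Theorem 1.** *Under Assumption 1 with $\beta=1$, fix $\rho>0$.*

*(i) Every accurate $\rho$-fair estimator satisfies $I(g;\hat S)\ge NL(\rho)-o(N)$.*

*(ii) Some accurate $\rho$-fair estimator, whose output is unweighted, satisfies $I(g;\hat S)\le NL(\rho)+o(N)$.*

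*(iii) For every accurate $\rho$-fair estimator, an observer who knows the joint law, sees $\hat S$, and queries the labels of $o(N)$ nodes can produce $\bar Y$ with $\mathbb E\|Y-\bar Y\|_F^2\le N(D(\rho)+o(1))$.*

The proof is in Appendix B. The two terms of (2) describe the optimal estimator. It first draws a noisy copy $W$ of each label and balances the graph almost exactly with respect to these copies, which reveals $I(\mathsf g;W)$ per node. It then conditions the graph on the remaining imbalance being small, which reveals $\Psi$ per node. Part (i) says that no other use of weights, noise or decoys does better.

For comparison with (iii), a graph independent of the groups leaves the observer with error $N(1-o(1))$.

To describe the curve, let $\psi(u)=\frac12(u-1-\log u)$ for $0<u<1$ and $\psi(u)=0$ for $1\le u\le\infty$. Let $\rho_0\in(0,1)$ solve $\psi(\rho_0)=H(\pi)$.

**Corollary 1.** *(i) We have $L(\rho)>0$ exactly when $\rho<1$, and $D(\rho)\le\rho/\rho_0$. As $\rho\to0$, we have $L(\rho)\to H(\pi)$ and $D(\rho)\le(1+o(1))\rho$.*

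*(ii) For two equal groups,*

$$L(\rho)=\min_{0\le x\le1/2}\Big\{\log2-h(x)+\psi\Big(\frac{\rho}{4x(1-x)}\Big)\Big\}. \tag{4}$$

*There is $\rho^*\in(0,1/4]$ such that $L(\rho)=\psi(\rho)$ exactly when $\rho\ge\rho^*$. At $\rho^*$, the optimal $x$ jumps and $L$ is not differentiable.*

The proof is in Appendix C. In (4), $W$ is the label flipped with probability $x$, as in randomized response (Warner, 1965). Above $\rho^*$ the best estimator uses no such copy. Just below it, the best estimator abruptly uses an informative one.

An estimator with $R_{\rm N}(\hat S)=0$ is $\rho$-fair for every $\rho$. Hence *an accurate estimate with zero individual bias reveals all but $o(N)$ of the entropy of the labels*, although its target contained none of it.

**Remark 1.** The parity conditions from which Navarro et al. (2025) derive their metrics concern one edge at a time. They do not control the joint law of the edges, which is what a downstream task receives.

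### 4.2 Biased Targets

A biased target needs substantial changes. A *repair* of $A$ is any graph obtained by giving each within-group edge an arbitrary weight in $[0,1]$ and leaving the other entries unchanged. An estimator is *faithful* if its squared Frobenius distance to the nearest repair is $o_{\mathbb P}(Nd)$. The weights may depend on the whole graph and on all labels.

**Theorem 2.** *Under Assumption 1 with any $\beta\ge1$, suppose that $d=o(\log\log N)$. Then all three parts of Theorem 1 hold with "faithful" in place of "accurate", with the same functions $L$ and $D$.*

The proof is in Appendix D. The estimator now controls a constant fraction of the edges, so the argument for Theorem 1 no longer applies. Nevertheless, this control conceals nothing further. Random thinning removes the entire preference for within-group edges with zero leakage. All of the cost comes from pushing the bias below the chance level.

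### 4.3 Efficient Reconstruction on Every Graph

The observer in Theorem 1 has unlimited computing power. The following procedure is efficient and needs no knowledge of the estimator. It takes a graph $S$, a threshold $\theta>0$, and the labels of $n<N$ distinct uniformly random nodes.

1. Let $V$ hold orthonormal eigenvectors of $S$ for the eigenvalues in $[-\theta,\theta]$.
2. Fit $Y\approx VC$ by least squares on the labeled rows.
3. Assign each other node to the group whose $y_a$ is nearest to its row of $VC$.

This is eigenvector regression (Belkin and Niyogi, 2004), applied near the zero eigenvalue of the adjacency matrix. Let $\gamma=\min_{a\ne b}\|y_a-y_b\|$, which is $2$ for two equal groups.

**Theorem 3.** *Let $A\neq0$ and $S$ be any graphs and $g$ any labeling, with*

$$\|S-A\|_F^2\le\delta\|A\|_F^2,\qquad\|SY\|_F^2\le\rho\|A\|_F^2 .$$

*Let $\nu(s)$ be the fraction of eigenvalues of $A$ with modulus at most $s\|A\|_F/\sqrt N$. For $s>0$, $\theta=s\|A\|_F/\sqrt N$ and $n\ge\eta N$, the expected fraction of unlabeled nodes that are misclassified is at most*

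$$\frac2\eta\Big(\nu(2s)+\frac\delta{s^2}\Big)+\frac{4\rho}{\gamma^2s^2}.$$

The proof, in Appendix E, uses the leave-one-out argument of Forster and Warmuth (2002). Thus any target with few eigenvalues near zero exposes its groups once it is estimated accurately and fairly enough.

**Remark 2.** Some condition on the target is needed. Suppose its nodes form classes of $b$ twins with identical neighborhoods, and each class contains the groups in proportions $\pi$. Then $R_{\rm N}=0$, yet the classes convey only $O(N\log b/b)$ nats. Such a graph has nullity at least $N(1-1/b)$.

### 4.4 Group Fairness

**Proposition 1.** *Under Assumption 1, some faithful estimator has $R_{\rm G}(\hat S)=0$ almost surely and $I(g;\hat S)=O(\log N)$. If $\beta=1$, it is accurate.*

The proof is in Appendix F. Measured by dependence on the attribute, the two notions of fairness lie at opposite extremes.

## 5 Numerical Evaluation

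The table evaluates (4) for two equal groups, whose labels carry one bit per node. The values are rounded, and no proof relies on them.

| Bias relative to chance, $\rho$ | 1 | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|---|
| Least leakage, bits per node | 0 | 0.14 | 0.46 | 0.81 | 0.90 | 0.97 |
| Optimal flip probability $x$ | 0.5 | 0.5 | 0.5 | 0.034 | 0.014 | 0.003 |

The transition is at $\rho^*\approx0.165$, where $x$ jumps from $0.5$ to about $0.076$. The reconstruction bound is nontrivial below $\rho_0\approx0.102$. For two equal groups, rounding the observer's posterior mean misclassifies at most a fraction $D(\rho)/2+o(1)$ of the nodes. Since $D(0.05)<0.12$, the observer recovers at least 94% of the labels on average at that level.

## 6 Conclusion

Individual fairness can be imposed on a random graph with vanishing relative error, but only by writing the sensitive attribute into it. We determined the least amount that must be written. If the aim is a graph that does not depend on the groups, the individual bias should not be constrained below its chance level. Group bias can be set to zero at negligible cost.

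The exact curve is proved for random targets and vanishing error, and for biased targets only at slowly growing degree. We do not know whether that degree restriction can be removed, or whether the optimal estimator and observer can be made efficient.

## Appendix A. Auxiliary Results

We use three standard facts.

- **(F1) Gibbs inequality.** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.
- **(F2) Pinsker's inequality.** The law of a pair is within $\sqrt{I/2}$ of the product of its marginals in total variation, where $I$ is its mutual information. Bounded functions of the two variables therefore have covariance $O(\sqrt I)$.
- **(F3) Lindeberg's replacement bound.** Let $\xi_k$ be independent centered vectors of fixed dimension, and let $\phi$ have bounded third derivatives. Replacing $\sum_k\xi_k$ by a centered Gaussian of the same covariance changes $\mathbb E\phi(\sum_k\xi_k)$ by $O(\sum_k\mathbb E\|\xi_k\|^3)$.

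We also use that $\Gamma\mapsto\log\det(\mathbf I+t\Gamma)$ is Lipschitz on positive semidefinite matrices. In Appendices A and B, $P$ is the Erdős–Rényi law with edge probability $p$, and

$$\tilde A=\big(A-p(\mathbf 1\mathbf 1^\top-\mathbf I)\big)/\sqrt d .$$

The first lemma is a version of the coupling of Marton (1986).

**Lemma 1.** *If $Q$ is a law on unweighted graphs with $\mathrm{KL}(Q\|P)=O(N)$, then $Q$ and $P$ have a coupling whose graphs differ in $O(N\sqrt d)$ pairs on average.*

*Proof.* Order the node pairs. Let $q_e$ be the conditional probability under $Q$ that $e$ is an edge, given the earlier pairs. Let $K_e$ be the relative entropy of $\mathrm{Ber}(q_e)$ from $\mathrm{Ber}(p)$, so that $\sum_e\mathbb EK_e=K:=\mathrm{KL}(Q\|P)$.

Taylor's theorem gives $K_e\ge(q_e-p)^2/(2\max\{p,q_e\})$, and hence $|q_e-p|\le\sqrt{2pK_e}+2K_e$. Generate both graphs with one shared uniform variable per pair. By Cauchy–Schwarz, the expected number of differences is at most $N\sqrt{pK}+2K$. ∎

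**Lemma 2.** *Consider matrices $X\in\mathbb R^{N\times r}$ whose rows have norm at most $b$ and take at most $K$ distinct values, where $r,b,K$ are fixed. Uniformly over these,*

$$\log\mathbb E_P\,e^{-\|\tilde AX\|_F^2/2}=-\frac N2\log\det\Big(\mathbf I+\frac{X^\top X}N\Big)+O(N/\sqrt d).$$

*Proof.* Let $\Gamma=X^\top X/N$, and let $x_i$ and $f_i$ be the rows of $X$ and $\tilde AX$. Partition the nodes into classes $c$ on which $x_i$ is constant. Then $\|\tilde AX\|_F^2=U+U_0$, where

$$U=\sum_c\frac1{|c|}\sum_{i<j\in c}\|f_i-f_j\|^2,\qquad U_0=\sum_c\frac1{|c|}\Big\|\sum_{i\in c}f_i\Big\|^2 .$$

Off-diagonal entries of $\tilde A$ have variance $1/N$, so $\mathbb EU\le b^2N$ and $\mathbb EU_0\le4Kb^2$. Let $\mathcal E$ be either the whole space or the event $\{U_0\le8Kb^2\}$. In both cases $P(\mathcal E)\ge1/2$.

Put $Z(t)=\mathbb E_P[1_{\mathcal E}e^{-tU/2}]$ for $t\in[0,1]$. It suffices to prove the formula for $\log Z(1)$: the first choice of $\mathcal E$ gives the upper bound and the second gives the lower bound. Let $Q_t$ have density $1_{\mathcal E}e^{-tU/2}/Z(t)$ with respect to $P$. By Jensen's inequality, $\mathrm{KL}(Q_t\|P)\le-\log Z(t)=O(N)$.

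Fix $i<j$ in one class. Condition on $A_{ij}$, on all sums $A_{ik}+A_{jk}$ with $k\neq i,j$, and on all pairs avoiding $i$ and $j$. Since $x_i=x_j$, this determines $f_i+f_j$, every other $f_k$, and $U_0$. Under $P$, the difference $\xi=f_i-f_j$ is then a sum of the vectors $x_k/\sqrt d$ with independent uniform signs, over those $k\neq i,j$ with $A_{ik}\ne A_{jk}$. Its covariance is

$$C_{ij}=\frac1d\sum_{k\ne i,j}1\{A_{ik}\ne A_{jk}\}\,x_kx_k^\top .$$

Under $Q_t$, this conditional law is reweighted by $e^{-t\|\xi\|^2/4}$. We claim that the resulting conditional mean of $\|\xi\|^2$ is

$$2\operatorname{tr}\Gamma(\mathbf I+t\Gamma)^{-1}+O\big(d^{-1/2}+\|C_{ij}-2\Gamma\|_F\big). \tag{5}$$

If $\|C_{ij}-2\Gamma\|_F>1$, this holds because a decreasing weight keeps the mean between $0$ and $\operatorname{tr}C_{ij}$. Otherwise, apply (F3) to $e^{-t\|\xi\|^2/4}$ and $\|\xi\|^2e^{-t\|\xi\|^2/4}$, whose third derivatives are bounded uniformly in $t$. The errors are $O(d^{-1/2})$, and the first expectation is bounded below by Jensen's inequality. The Gaussian ratio is $\operatorname{tr}C_{ij}(\mathbf I+tC_{ij}/2)^{-1}$, which is Lipschitz in $C_{ij}$. This proves (5).

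Let $\Phi=\sum_c|c|^{-1}\sum_{i<j\in c}\|C_{ij}-2\Gamma\|_F$. Under $P$, each $C_{ij}$ has mean $2\Gamma+O(1/N)$ and variance $O(1/d)$, so $\mathbb E_P\Phi=O(N/\sqrt d)$. Changing one edge changes $\Phi$ by at most $2b^2/d$. Lemma 1 therefore gives $\mathbb E_{Q_t}\Phi=O(N/\sqrt d)$. Summing (5) yields

$$-2\frac{\mathrm d}{\mathrm dt}\log Z(t)=\mathbb E_{Q_t}U=N\operatorname{tr}\Gamma(\mathbf I+t\Gamma)^{-1}+O(N/\sqrt d).$$

Integrate over $[0,1]$. ∎

**Lemma 3** (pinning; Montanari, 2008; Raghavendra and Tan, 2012). *Let $\mathcal O$ be an observation. Given $\mathcal O$, let $\Omega_1,\Omega_2,\dots$ be i.i.d. sets of at most three nodes, independent of $g$. For every $n\ge1$, there is $0\le s<n$ with*

$$I\big(g_{\Omega_{s+1}};g_{\Omega_{s+2}}\mid\mathcal O,\Omega_1,\dots,\Omega_{s+2},g_{\Omega_1},\dots,g_{\Omega_s}\big)\le\frac{3\log G}n .$$

*Proof.* Let $H_s\in[0,3\log G]$ be the entropy of $g_{\Omega_{s+1}}$ under the displayed conditioning. By symmetry, the mutual information equals $H_s-H_{s+1}$. These differences telescope. ∎

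**Lemma 4.** *For symmetric $B_1,B_2$, positive semidefinite $\Sigma$, and $\lambda>0$,*

$$\|B_1\Sigma^{1/2}\|_F\le\|B_2\Sigma^{1/2}\|_F+\sqrt\lambda\,\|B_1-B_2\|_F+\lambda^{-1/4}(\operatorname{tr}B_1^8)^{1/8}\|\Sigma\|_F^{3/4}.$$

*Proof.* Split $\Sigma=\Sigma_0+\Sigma_1$ according to whether its eigenvalues are at most $\lambda$. The first two terms bound $\|B_1\Sigma_0^{1/2}\|_F$. Hölder's inequality for Schatten norms gives

$$\operatorname{tr}(B_1^2\Sigma_1)\le(\operatorname{tr}B_1^8)^{1/4}(\operatorname{tr}\Sigma_1^{4/3})^{3/4},$$

and $\operatorname{tr}\Sigma_1^{4/3}\le\lambda^{-2/3}\|\Sigma\|_F^2$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Lower Bound and Reconstruction

For a law $\mu$ on $[G]^N$ with marginals $\mu_i$, let $\bar Y=\mathbb E_\mu Y$ have rows $\bar y_i$. Set

$$V_i=\mathrm{Cov}_\mu(y_{g_i}),\qquad\Gamma_\mu=\frac1N\sum_iV_i,\qquad\Sigma=\mathbb E_\mu(Y-\bar Y)(Y-\bar Y)^\top,$$

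$$T(\mu)=\sum_iH(\mu_i)-H(\mu),\qquad J(\mu)=\sum_{i,j}I_\mu(g_i;g_j).$$

By (F2), $\|\Sigma\|_F^2=O(J(\mu))$.

**Step 1: the posterior.** Fix $\eta>0$. Apply Lemma 3 with $\mathcal O=\hat S$, uniformly random single nodes, and $n=\lceil\eta N\rceil$. Let $\mu$ be the posterior of $g$ given $\hat S$ and the $s$ queries with their answers. Then $\mathbb EJ(\mu)=O(N)$. Almost surely, every labeling in the support of $\mu$ satisfies (1), so

$$\|\hat S\Sigma^{1/2}\|_F^2=\mathbb E_\mu\|\hat S(Y-\bar Y)\|_F^2\le\mathbb E_\mu\|\hat SY\|_F^2\le\rho Nd. \tag{6}$$

**Step 2: passing from $\hat S$ to $A$.** We have $\mathbb E\operatorname{tr}\tilde A^8=O(N)$. Indeed, a contributing closed walk uses each of its $e\le4$ distinct edges at least twice and visits at most $e+1$ nodes. Such walks contribute $O(Nd^{e-4})$ in total.

Apply Lemma 4 with $B_1=\tilde A$ and $B_2=(\hat S-p\mathbf 1\mathbf 1^\top)/\sqrt d$. Accuracy gives $\|B_1-B_2\|_F=o_{\mathbb P}(\sqrt N)$, and the last term of the lemma is $\lambda^{-1/4}O_{\mathbb P}(\sqrt N)$. Since $\Sigma\mathbf 1=0$ and $\lambda$ is arbitrary, (6) gives

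$$\mathbb E_\mu\|\tilde A(Y-\bar Y)\|_F^2\le\rho N+o_{\mathbb P}(N). \tag{7}$$

Here and below, $\mathbb E_\mu$ averages over a fresh sample from $\mu$ with $A$ held fixed.

**Step 3: replicas.** Fix $t\ge0$ and an integer $k\ge2$. Let $O$ be a $k\times(k-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1$. For labelings $g^1,\dots,g^k$ with matrices $Y^1,\dots,Y^k$, let $X$ consist of the $k-1$ blocks $\sum_lO_{lr}Y^l$ placed side by side. Its rows are bounded and take at most $G^k$ values. Define

$$\Xi=\frac N2\log\det\Big(\mathbf I+\frac{tX^\top X}N\Big)-\frac t2\|\tilde AX\|_F^2 .$$

By Lemma 2, $\mathbb E_Pe^\Xi\le e^{o(N)}$ uniformly in the labelings.

Let $q$ be the law on $[G]^k$ that picks a histogram uniformly and then a uniform sequence with that histogram. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the graph $A$ satisfies $\mathbb E_{q^{\otimes N}}e^\Xi\le e^N$.

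Every i.i.d. law on $[G]^k$ is pointwise at most $(k+1)^Gq$. Hence

$$\mathrm{KL}(\mu^{\otimes k}\|q^{\otimes N})\le kT(\mu)+NG\log(k+1).$$

On the event above, (F1) gives, simultaneously for all $\mu$,

$$\mathbb E_{\mu^{\otimes k}}\Xi\le kT(\mu)+NG\log(k+1)+N. \tag{8}$$

The columns of $O$ sum to zero, so $X$ is unchanged if each $Y^l$ is replaced by $Y^l-\bar Y$. Thus, under $\mu^{\otimes k}$,

$$\mathbb E\|\tilde AX\|_F^2=(k-1)\,\mathbb E_\mu\|\tilde A(Y-\bar Y)\|_F^2,\qquad\mathbb E\,X^\top X/N=\mathbf I_{k-1}\otimes\Gamma_\mu .$$

Each entry of $X^\top X/N$ is an average over $i$ of bounded functions of $(g_i^1,\dots,g_i^k)$. By (F2) and Cauchy–Schwarz, its variance is $O(\sqrt{J(\mu)}/N)=o_{\mathbb P}(1)$.

Insert these facts and (7) into (8), and divide by $k-1$. Since $T(\mu)\le N\log G$ and $k$ is arbitrary, we obtain, for every fixed $t\ge0$,

$$T(\mu)\ge\frac N2\big[\log\det(\mathbf I+t\Gamma_\mu)-t\rho\big]-o_{\mathbb P}(N). \tag{9}$$

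**Step 4: conclusion.** The bracket in (9) is uniformly Lipschitz in $t$. Using finite grids in $[0,G/\rho]$ gives $T(\mu)\ge N\Psi(\rho,\Gamma_\mu)-o_{\mathbb P}(N)$.

Let $W$ be a uniform node and, given $W=i$, draw $\mathsf g$ from $\mu_i$. The group sizes are fixed, so $\mathsf g\sim\pi$. Also $\Gamma_W=\Gamma_\mu$. Therefore

$$0\le\frac{H(\mu)}N\le H(\mathsf g\mid W)-\Psi(\rho,\Gamma_W)+o_{\mathbb P}(1)\le H(\pi)-L(\rho)+o_{\mathbb P}(1). \tag{10}$$

Now $H(g\mid\hat S)\le\mathbb EH(\mu)+3n\log G$ and $H(g)=NH(\pi)-O(\log N)$. As $H(\mu)/N$ is bounded, we may take expectations in (10). Letting $\eta\to0$ proves (i).

By (10) and the compactness noted after (3), $\operatorname{tr}\Gamma_\mu\le D(\rho)+o_{\mathbb P}(1)$. The posterior mean satisfies $\mathbb E\|Y-\bar Y\|_F^2=N\,\mathbb E\operatorname{tr}\Gamma_\mu$. Letting $\eta\to0$ slowly enough with $N$ proves (iii).

### B.2 An Optimal Estimator

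Fix $\epsilon>0$. Let $W$ attain (2), and put $\Gamma=\Gamma_W$. Choose $t>0$ slightly above the maximizer in $\Psi(\rho,\Gamma)$, so that

$$r:=\operatorname{tr}\Gamma(\mathbf I+t\Gamma)^{-1}<\rho,\qquad\tfrac12\big[\log\det(\mathbf I+t\Gamma)-t\,r\big]\le\Psi(\rho,\Gamma)+\epsilon .$$

Then choose $s$ with $\sqrt r+\sqrt{G/s}<\sqrt\rho$.

Round the law of $(\mathsf g,W)$ to a joint histogram of size $N$ with first marginal $\pi$. Given $g$, draw $w$ uniformly among sequences having that joint histogram with $g$, independently of $A$. Stirling's formula gives $I(g;w)=NI(\mathsf g;W)+o(N)$.

Let row $i$ of $M$ be the average of $y_{g_j}$ over the nodes with $w_j=w_i$. Since the histogram is fixed, $M$ depends only on $w$. With $X=Y-M$, we have $M^\top X=0$, $X^\top X/N\to\Gamma$, and $M^\top M/N\to\Gamma'$ for some $\Gamma'$. Define

$$\frac{\mathrm dQ_{s,t}}{\mathrm dP}=\frac1{Z(s,t)}\exp\Big(-\frac s2\|\tilde AM\|_F^2-\frac t2\|\tilde AX\|_F^2\Big).$$

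Lemma 2, applied to $[\sqrt sM,\sqrt tX]$, gives for all fixed $s,t\ge0$

$$\frac1N\log Z(s,t)\to-\tfrac12\log\det(\mathbf I+s\Gamma')-\tfrac12\log\det(\mathbf I+t\Gamma).$$

*Fairness.* This limit is differentiable. Chernoff's bound therefore shows that, in $Q_{s,t}$-probability,

$$\|\tilde AX\|_F^2/N\to r,\qquad\|\tilde AM\|_F^2/N\to\operatorname{tr}\Gamma'(\mathbf I+s\Gamma')^{-1}\le G/s .$$

Since $AY=\sqrt d\,\tilde A(X+M)-pY$, a sample from $Q_{s,t}$ satisfies (1) with probability $1-o(1)$.

*Accuracy.* We have $\mathrm{KL}(Q_{s,t}\|P)\le-\log Z(s,t)=O(N)$. Given $(g,w)$, the target has law $P$. By Lemma 1, we can use it to draw $S\sim Q_{s,t}$ with $\mathbb E\|S-A\|_F^2=O(N\sqrt d)=o(Nd)$.

*Leakage.* The law $Q_{s,0}$ depends only on $w$. Hence

$$I(g;S\mid w)\le\mathbb E\,\mathrm{KL}(Q_{s,t}\|Q_{s,0})=\log\frac{Z(s,0)}{Z(s,t)}-\frac t2\mathbb E_{Q_{s,t}}\|\tilde AX\|_F^2\le N\big(\Psi(\rho,\Gamma)+\epsilon+o(1)\big).$$

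Adding $I(g;w)$ gives $I(g;S)\le N(L(\rho)+\epsilon+o(1))$.

Output $S$ if it satisfies (1), and the empty graph otherwise. This adds at most $\log2$ to the leakage. Letting $\epsilon\to0$ slowly enough with $N$ proves (ii). ∎

## Appendix C. Proof of Corollary 1

**(i)** We have $\Psi(\rho,\Gamma)=0$ exactly when $\operatorname{tr}\Gamma\le\rho$, and $I(\mathsf g;W)=0$ forces $\operatorname{tr}\Gamma_W=1$. So $L(\rho)=0$ exactly when $\rho\ge1$.

Since $\det(\mathbf I+t\Gamma)\ge1+t\operatorname{tr}\Gamma$, every $W$ feasible in (3) satisfies

$$\psi(\rho/\operatorname{tr}\Gamma_W)\le H(\mathsf g\mid W)\le H(\pi).$$

This gives $D(\rho)\le\rho/\rho_0$. As $\rho\to0$, the label can therefore be predicted from $W$ with vanishing error, and Fano's inequality gives $H(\mathsf g\mid W)\to0$. The same display then gives $D(\rho)\le(1+o(1))\rho$. Comparison with $W=\mathsf g$ shows that a minimizer of (2) is feasible in (3). Hence $L(\rho)\to H(\pi)$.

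**(ii)** Identify $y_{\mathsf g}$ with a uniform sign. Let $u=\mathbb E[y_{\mathsf g}\mid W]^2$ and $v=1-\mathbb Eu$. Then $\Psi=\psi(\rho/v)$ and $I(\mathsf g;W)=\mathbb E\varphi(u)$, where

$$\varphi(u)=\log2-h\Big(\frac{1-\sqrt u}2\Big)=\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$

By convexity, $I(\mathsf g;W)\ge\varphi(1-v)$. Equality holds when $W$ flips the label with probability $x$ and $v=4x(1-x)$. This proves (4), that is,

$$L(\rho)=\min_{0\le v\le1}\Lambda_\rho(v),\qquad\Lambda_\rho(v)=\varphi(1-v)+\psi(\rho/v).$$

For $\rho<1$, differentiation gives

$$\partial_v\Lambda_\rho(v)=-\varphi'(1-v)+\frac{(v-\rho)_+}{2v^2},\qquad\partial_\rho\big[\Lambda_\rho(v)-\Lambda_\rho(1)\big]=\frac12\Big(\frac1{\max\{\rho,v\}}-1\Big)\ge0 .$$

By the second formula, $v=1$ is optimal exactly on an interval $\rho\ge\rho^*$. By the first and $\varphi'\ge1/2$, it is optimal when $\rho\ge1/4$. It is not optimal when $\psi(\rho)>\log2$, so $\rho^*>0$.

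Since $\partial_v\Lambda_\rho(1)=-\rho/2$, there is $v_0<1$ such that $\Lambda_\rho$ strictly decreases on $[v_0,1]$ for all $\rho$ near $\rho^*$. Just below $\rho^*$, all minimizers therefore lie in $[0,v_0]$. A limit point $v^*$ of these is a minimizer at $\rho^*$. The curves $\Lambda_\rho(v^*)$ and $\Lambda_\rho(1)$ both touch $L$ from above at $\rho^*$, with different slopes. So $L$ is not differentiable there. ∎

## Appendix D. Proof of Theorem 2

Keep each within-group edge of $A$ independently with probability $1/\beta$. The resulting repair $A^0$ is an Erdős–Rényi graph independent of $g$. Applying Appendix B.2 to $A^0$ proves (ii).

For (i) and (iii), we establish (9) for a suitable posterior. Step 4 of Appendix B.1 then applies unchanged.

### D.1 An Entropy Bound for All Subgraphs

Let $\Delta=\lceil2\beta Np\rceil$ and $\epsilon_N=(\log N)^{-1/4}$. Consider an unweighted graph $F$ on $[N]$ with $m\ge1$ edges and maximum degree at most $\Delta$. Write $\partial i$ for the neighbors of $i$ and $g_e$ for the two labels on an edge $e$. Call $F$ *good* if every law $\mu$ on $[G]^N$ with

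$$\frac1{m^2}\sum_{e,e'\in F}I_\mu(g_e;g_{e'})\le N^{-1/2} \tag{11}$$

satisfies

$$H(\mu)\le\sum_iH_\mu(g_i,g_{\partial i})-\sum_{e\in F}H_\mu(g_e)+\epsilon_NN. \tag{12}$$

**Lemma 5.** *If $d=o(\log\log N)$, then with probability $1-o(1)$ every such subgraph of $A$ is good.*

*Proof.* Fix a degree sequence with sum $2m$. Let $\mathcal F$ be the set of graphs with these degrees that are not good, and suppose it is nonempty. For each $F\in\mathcal F$, fix a law $\mu_F$ that satisfies (11) and violates (12).

Let $k=\lceil\sqrt{\log N}\rceil$. Draw $F$ uniformly from $\mathcal F$, and then draw $k$ independent labelings from $\mu_F$. Let $x_i\in[G]^k$ list the labels of node $i$. Let $\zeta_i$ list $x_i$ followed by the $x_j$ for $j\in\partial i$, in increasing order of $j$. Then

$$\log|\mathcal F|+k\,\mathbb EH(\mu_F)=H(F,x)=H(\zeta)+H(F\mid\zeta). \tag{13}$$

Given $F$, the variable $\zeta_i$ consists of $k$ i.i.d. symbols from an alphabet of size at most $G^{\Delta+1}$. Their histogram is sufficient, so $I(\zeta_i;F)\le G^{\Delta+1}\log(k+1)$. Thus

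$$H(\zeta)\le k\,\mathbb E\sum_iH_{\mu_F}(g_i,g_{\partial i})+NG^{\Delta+1}\log(k+1). \tag{14}$$

Next, $\zeta$ assigns a type $(x_i,x_j)$ to each of the $2m$ half-edges. Let $n_{uv}$ count those of type $(u,v)$, and let $\omega=(n_{uv}/2m)_{u,v}$. The graph is determined by a matching that pairs type $(u,v)$ with type $(v,u)$. The number of these matchings is at most

$$\prod_{u,v}\sqrt{n_{uv}!}\le\exp\big(m\log(2m)-mH(\omega)\big). \tag{15}$$

Let $\bar\omega=\mathbb E[\omega\mid F]$. By concavity, $H(\bar\omega)\ge\frac km\sum_eH_{\mu_F}(g_e)$. By (F2) and (11), each coordinate of $\omega$ has conditional variance at most $\sqrt k\,N^{-1/4}$. Hence

$$\mathbb E\|\omega-\bar\omega\|_1\le G^{2k}k^{1/4}N^{-1/8}=N^{-1/8+o(1)} .$$

The standard continuity bound $|H(\omega)-H(\bar\omega)|\le\log2+k\log G\,\|\omega-\bar\omega\|_1$ gives $\mathbb EH(\omega)\ge\mathbb EH(\bar\omega)-1$ for large $N$. Together with (15), this yields

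$$H(F\mid\zeta)\le m\log(2em)-k\,\mathbb E\sum_{e\in F}H_{\mu_F}(g_e).$$

Combine this with (13), (14) and the failure of (12):

$$\log|\mathcal F|\le-k\epsilon_NN+NG^{\Delta+1}\log(k+1)+m\log(2em).$$

Each member of $\mathcal F$ is a subgraph of $A$ with probability at most $(\beta p)^m$. We have $2m\le\Delta N$ and $\beta Np\le\Delta$, and there are at most $(\Delta+1)^N$ degree sequences. The failure probability is therefore at most

$$\exp\Big(N\big[-k\epsilon_N+G^{\Delta+1}\log(k+1)+\Delta\log(e\Delta^2)+\log(\Delta+1)\big]\Big).$$

Here $k\epsilon_N\ge(\log N)^{1/4}$, while the other terms are $(\log N)^{o(1)}$. ∎

### D.2 Proof of (9)

**Step 1: the posterior.** Let $A'$ be the repair nearest to $\hat S$. Obtain $F$ from $A$ by deleting every edge at a node of degree above $\Delta$. Chernoff's bound shows that this deletes $o_{\mathbb P}(Nd)$ edges. Let $B$ be $A'$ restricted to $F$. Then $F$ is good with probability $1-o(1)$, and

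$$0\le B\le F\ \text{entrywise},\qquad\|\hat S-B\|_F^2=o_{\mathbb P}(Nd),\qquad\operatorname{tr}B^8\le\operatorname{tr}F^8=O_{\mathbb P}(Nd^4). \tag{16}$$

For the last bound, closed walks that trace a tree contribute $O(Nd^4)$ to $\mathbb E\operatorname{tr}A^8$, and the others contribute $O(d^8)$.

The observer does not know $(F,B)$. We let the observer draw a fresh copy from its conditional law given $\hat S$, and from now on $(F,B)$ denotes this copy. The law of $(\hat S,F,B)$ is unchanged, so goodness and (16) still hold. Moreover, $H(g\mid\hat S,F,B)=H(g\mid\hat S)$.

Apply Lemma 3 with $\mathcal O=(\hat S,F,B)$ and $n=\lceil\eta N\rceil$. Each query consists of a uniform node and an independent uniform edge of $F$, the edge being omitted if $F$ is empty. The resulting posterior $\mu$ satisfies $J(\mu)=O_{\mathbb P}(N)$. It also satisfies (11), and hence (12), with probability $1-o(1)$. By (6), (16) and Lemma 4,

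$$\frac1d\,\mathbb E_\mu\|B(Y-\bar Y)\|_F^2\le\rho N+o_{\mathbb P}(N). \tag{17}$$

**Step 2: the cost at one node.** Let $T_i=\sum_{j\in\partial i}H_\mu(g_j\mid g_i)-H_\mu(g_{\partial i}\mid g_i)$. Expanding the entropies in (12) gives

$$T(\mu)\ge\sum_iT_i+\sum_{ij\in F}I_\mu(g_i;g_j)-\epsilon_NN\ge\sum_iT_i-\epsilon_NN. \tag{18}$$

Let $f_i=d^{-1/2}\sum_jB_{ij}(y_{g_j}-\bar y_j)$. Given $g_i=a$, compare the law of $g_{\partial i}$ with the product of its conditional marginals. The relative entropy, averaged over $a$, is $T_i$. Under the product law, $f_i$ is a sum of $O(d)$ independent terms of size $O(d^{-1/2})$, with bounded covariance

$$\Gamma_{i,a}=\frac1d\sum_jB_{ij}^2\,\mathrm{Cov}_\mu(y_{g_j}\mid g_i=a).$$

A Gaussian vector $\xi$ with this covariance and any mean has $\mathbb Ee^{-t\|\xi\|^2/2}\le\det(\mathbf I+t\Gamma_{i,a})^{-1/2}$. So (F1) and (F3) give

$$T_i+\frac t2\mathbb E_\mu\|f_i\|^2\ge\frac12\sum_a\mu_i(a)\log\det(\mathbf I+t\Gamma_{i,a})-O(d^{-1/2}).$$

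Replace $\Gamma_{i,a}$ by $\Gamma_i=d^{-1}\sum_jB_{ij}^2V_j$. By (F2), the total error over all nodes is at most a constant times

$$\frac1d\sum_{ij\in F}\sqrt{I_\mu(g_i;g_j)}\le\frac{\sqrt{mJ(\mu)}}d=o_{\mathbb P}(N).$$

Summing over $i$ and using (17) and (18), we obtain

$$T(\mu)\ge\frac12\sum_i\log\det(\mathbf I+t\Gamma_i)-\frac{t\rho N}2-o_{\mathbb P}(N). \tag{19}$$

**Step 3: the local covariances agree.** It remains to show that $\sum_i\|\Gamma_i-\Gamma_\mu\|_F=o_{\mathbb P}(N)$. We now use the true labels $g$, whose law given the observer's data is $\mu$. For $a\in[G]$, define the bounded matrices

$$\phi_j^a=(y_{g_j}-y_a)(y_{g_j}-\bar y_j)^\top .$$

They satisfy $\mathbb E_\mu\phi_j^a=V_j$, and $\phi_j^a=0$ when $g_j=a$. Write $\approx$ when the Frobenius errors, summed over $i$, are $o_{\mathbb P}(N)$. We claim that

$$\Gamma_i\approx\frac1d\sum_jB_{ij}^2\phi_j^{g_i}\approx\frac1d\sum_jA^0_{ij}\phi_j^{g_i}\approx\frac1N\sum_j\phi_j^{g_i}\approx\Gamma_\mu .$$

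*First relation.* Fix $a$. By (F2), for a constant $C$,

$$\sum_i\mathbb E_\mu\Big\|\frac1d\sum_jB_{ij}^2(\phi_j^a-V_j)\Big\|_F^2\le\frac C{d^2}\sum_{j,l}(F^2)_{jl}\sqrt{I_\mu(g_j;g_l)}\le\frac C{d^2}\sqrt{J(\mu)\operatorname{tr}F^4}.$$

This is $O_{\mathbb P}(N/d)$, because $\operatorname{tr}F^4\le\sqrt{N\operatorname{tr}F^8}$. Sum over the $G$ values of $a$ and apply Cauchy–Schwarz.

*Second relation.* Only pairs with $g_i\ne g_j$ contribute. On those pairs, $A^0_{ij}=A'_{ij}\in\{0,1\}$. The total error is therefore at most $Cd^{-1}\|B-A'\|_F\|B+A'\|_F$. This is $o_{\mathbb P}(N)$, since both $B$ and $A'$ are within $o_{\mathbb P}(\sqrt{Nd})$ of $\hat S$.

*Third relation.* Bernstein's inequality and a union bound over pairs of sign vectors show that, with probability $1-o(1)$,

$$\|(A^0-\mathbb EA^0)v\|_1=O(N\sqrt d)\qquad\text{for all }v\in[-1,1]^N .$$

Apply this to each matrix entry of $(\phi_j^a)_j$, for each $a$, and use $p/d=(1+o(1))/N$.

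*Fourth relation.* By (F2), $N^{-1}\sum_j\phi_j^a$ has mean $\Gamma_\mu$ and variance $O(\sqrt{J(\mu)}/N)$ under $\mu$.

This proves the claim, so (19) implies (9). ∎

## Appendix E. Proof of Theorem 3

Let $k$ be the number of columns of $V$. Match the ordered eigenvalues of $S$ and $A$. By the Hoffman–Wielandt inequality, at most $\|S-A\|_F^2/\theta^2$ matched pairs differ by more than $\theta$. Hence

$$k\le N\big(\nu(2s)+\delta/s^2\big).$$

The matrix $R=Y-VV^\top Y$ satisfies $\|R\|_F^2\le\|SY\|_F^2/\theta^2\le\rho N/s^2$.

Draw a uniform set $\Omega$ of $n+1$ nodes and a uniform test node $i\in\Omega$, and label the other $n$. This has the same law as the procedure followed by a uniform unlabeled test node.

Consider the least-squares fit on all of $\Omega$. Let $r_i$ be its residual rows and $\ell_i$ the diagonal entries of its projection matrix. Then

$$\sum_{i\in\Omega}\ell_i\le k,\qquad\sum_{i\in\Omega}\|r_i\|^2\le\sum_{i\in\Omega}\|R_{i,\cdot}\|^2 .$$

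If $\ell_i<1$, row $i$ of $V$ lies in the span of the other rows in $\Omega$. The fit without $i$ then makes a unique prediction at $i$, with residual $r_i/(1-\ell_i)$. A misclassification requires this residual to have norm at least $\gamma/2$, and therefore

$$1\le2\ell_i+(1-\ell_i)^2\le2\ell_i+4\|r_i\|^2/\gamma^2 .$$

The same conclusion is trivial if $\ell_i=1$. Averaging over $i$ and $\Omega$ bounds the error probability by $2k/(n+1)+4\|R\|_F^2/(\gamma^2N)$. ∎

## Appendix F. Proof of Proposition 1

Start from the thinned graph $A^0$ of Appendix D, which has the Erdős–Rényi law $P$ and equals $A$ when $\beta=1$. Split the node pairs into $G(G+1)/2$ blocks according to their groups. In a block of $n$ pairs, add or delete uniformly random edges until there are $\lfloor np\rfloor$. This changes $O_{\mathbb P}(\sqrt{Nd})$ edges.

Given $g$, the result $S$ has law $P$ conditioned on these block counts. That event has probability at least $N^{-C}$ for a constant $C$, because $\lfloor np\rfloor$ has at least half the binomial probability of the mode. Hence

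$$I(g;S)\le\mathbb E\,\mathrm{KL}(P_{S\mid g}\|P)=O(\log N).$$

In each block, add the weight $np-\lfloor np\rfloor$ to one pair. Every block now has average weight $p$, so $R_{\rm G}=0$. The output is determined by $S$ and the chosen pairs, which add $O(\log N)$ to the leakage. ∎

## References

- E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *FOCS*, 2021.
- B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A*, 2019.
- Á. Backhausz, B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Struct. Algorithms*, 2018.
- D. Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. arXiv:2204.00681, 2022.
- M. Belkin, P. Niyogi. Semi-supervised learning on Riemannian manifolds. *Mach. Learn.*, 2004.
- C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Relat. Fields*, 2015.
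- A. J. Bose, W. L. Hamilton. Compositional fairness constraints for graph embeddings. *ICML*, 2019.
- L. Bowen. The ergodic theory of free group actions: entropy and the f-invariant. *Groups Geom. Dyn.*, 2010.
- H. Chang, R. Shokri. On the privacy risks of algorithmic fairness. *IEEE EuroS&P*, 2021.
- W.-K. Chen, D. Panchenko, E. Subag. Generalized TAP free energy. *Comm. Pure Appl. Math.*, 2023.
- R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.
- I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- J. Ferry, U. Aïvodji, S. Gambs, M.-J. Huguet, M. Siala. Exploiting fairness to enhance sensitive attributes reconstruction. arXiv:2209.01215, 2022.
- J. Forster, M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
- R. Johansson. What happens to a dataset transformed by a projection-based concept removal method? arXiv:2403.16142, 2024.
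- O. D. Kose, G. Mateos, Y. Shen. Fairness-aware optimal graph filter design. *IEEE J. Sel. Top. Signal Process.*, 2024.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- M. Navarro, S. Rey, A. Buciulea, A. G. Marques, S. Segarra. Mitigating subpopulation bias for fair network topology inference. *EUSIPCO*, 2024a.
- M. Navarro, S. Rey, A. Buciulea, A. G. Marques, S. Segarra. Fair GLASSO: Estimating fair graphical models with unbiased statistical behavior. *NeurIPS*, 2024b.
- M. Navarro, A. Buciulea, S. Rey, A. G. Marques, S. Segarra. Estimating fair graphs from graph-stationary data. arXiv:2510.07536, 2025.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- T. Rahman, B. Surma, M. Backes, Y. Zhang. Fairwalk: Towards fair graph embedding. *IJCAI*, 2019.
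- S. Segarra, A. G. Marques, G. Mateos, A. Ribeiro. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.*, 2017.
- Y. Song, B. Palanisamy. MAPPING: Debiasing graph neural networks for fair node classification with limited sensitive information leakage. arXiv:2401.12824, 2024.
- I. Spinelli, S. Scardapane, A. Hussain, A. Uncini. FairDrop: Biased edge dropout for enhancing fairness in graph representation learning. *IEEE Trans. Artif. Intell.*, 2022.
- E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.
- S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 1965.
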